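\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\Wb{\mathbf W}\def\Kb{\mathbf K}\def\Zb{\mathbf Z}\def\Ib{\mathbf I}\def\Qb{\mathbf Q}
\def\xb{\mathbf x}\def\vb{\mathbf v}\def\ub{\mathbf u}\def\zb{\mathbf z}\def\hb{\mathbf h}
\def\eb{\mathbf e}\def\ab{\mathbf a}\def\bb{\mathbf b}
\def\bmu{\bm\mu}\def\bxi{\bm\xi}\def\bzeta{\bm\zeta}
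\def\bLam{\bm\Lambda}\def\bXi{\bm\Xi}\def\bGam{\bm\Gamma}\def\bPi{\bm\Pi}\def\bOm{\bm\Omega}
\def\cV{\mathcal V}\def\cI{\mathcal I}\def\cG{\mathcal G}\def\cN{\mathcal N}
\def\cL{\mathcal L}\def\cD{\mathcal D}
\def\tr{\operatorname{tr}}\def\la{\langle}\def\ra{\rangle}\def\bl{\bar\lambda}

\title{\huge Mixup Learns Rare Features from Memorized Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zou2023} explained the benefit of Mixup by a boosting effect: a rare feature is learned because it is mixed with a common feature that the network already detects. We ask what happens when no feature is common. We study their two-layer convolutional network, trained with weight decay, on feature-noise data with many features, all of them rare. At every second-order stationary point of the standard loss, all feature weights are zero and the test error is exactly $1/2$. At every second-order stationary point of the Mixup loss, each feature is learned by the correct neurons, with a weight asymptotically proportional to its number of occurrences. In high dimension a single occurrence is enough, and the test error is asymptotically half the missing mass, which no learner can improve on. The booster turns out to be the noise. Mixup forces the network to memorize all noise patches of a class along one direction, and any feature mixed with these patches inherits that direction. This holds for every choice of label weights. With reversed label weights, the network can misclassify every training example and still attain the optimal test error.
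\end{abstract}

\section{Introduction}

Mixup \citep{zhang2018} trains a network on inputs $\lambda\xb_1+(1-\lambda)\xb_2$ with labels $\lambda y_1+(1-\lambda)y_2$. \citet{zou2023} gave an account of its success in terms of feature learning. In their model, almost all examples of a class contain the same \emph{common} feature, and the others contain a \emph{rare} feature. Standard training fits the rare examples by memorizing their noise. Mixup sometimes places a rare feature and a common feature in the same patch, so that the neurons responding to the common feature receive a gradient along the rare one.

This account requires a feature that is frequent enough to be learned without help. A class may instead consist of many small subpopulations, none of which dominates \citep{feldman2020}. Standard training then memorizes the noise of every example, and there is apparently nothing for Mixup to boost with. This leads to our question:
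\begin{center}
\emph{Does Mixup still learn rare features when there is no common feature?}
\end{center}

We show that it does, because memorized noise can play the role of the common feature. The standard loss only asks that the hidden response to a noise patch be large, and is indifferent to its direction. The Mixup loss also involves inner products between the responses to different examples, and it makes the responses within a class agree. To a feature that is mixed with them, the independent noise patches of a class then look like a single feature that is present in every example.

We use the network of \citet{zou2023}, give each class an arbitrary distribution over rare features, and add weight decay so that training has a limit. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item For standard training, we show that at every level of weight decay, every second-order stationary point has zero weight on every feature (Theorem~\ref{thm:std}). Its test error is $1/2$.

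\item For Mixup, we determine the feature weights to leading order at every second-order stationary point (Theorem~\ref{thm:mix}). A feature seen $k$ times contributes a margin proportional to $k^2$, with the correct sign, for every $k\ge1$. The weight decay may be any fixed fraction of the level at which the network collapses to zero, and the width may grow arbitrarily slowly. The result applies to the limit of gradient descent from almost every initialization.

\item In high dimension, the resulting test error is asymptotically optimal among all learning algorithms (Proposition~\ref{prop:lower}). It can tend to $0$ while standard training stays at $1/2$.

\item The mixing rule affects the feature weights only through one positive scalar. This gives a theoretical counterpart to the experiment of \citet{zou2023} in which inputs and labels are mixed with different weights. We also show that reversed label weights can give $100\%$ training error together with optimal test error (Corollary~\ref{cor:reverse}).
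\end{itemize}

\paragraph{Notations.} We write $\bl=1-\lambda$ and $\bar g=1-g$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\la\cdot,\cdot\ra$ is the Euclidean or Frobenius inner product. Asymptotic notation refers to $n\to\infty$, and for a vector or matrix it refers to the norm. The constant $C$ does not depend on $n$ and may change from line to line. All bounds are uniform over examples, features and stationary points.

\section{Related Work}

\paragraph{Theoretical Analysis of Mixup.}
The closest work is \citet{zou2023}, from which we take the network, the form of the data, and the idea that mixing couples the gradients of different patches. Their theorem concerns fixed mixing weights, a common feature of frequency $1-o(1)$, a rare feature seen $\Theta(n^{1/4})$ times, and an early iterate at which the network output is still $o(1)$. It improves the test error by $\Theta(n^{-3/4})$. The coupling from noise to features, which drives our result, is an error term in their proof. Our theorem does not contain theirs, which needs no weight decay, allows feature noise, and comes with an iteration count.

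\citet{chid2023} showed that midpoint Mixup learns two features that occur together in every example of a class. \citet{carratino2022} interpreted Mixup as a regularizer, \citet{chid2022} showed that it can fail to fit nearly collinear training data, and \citet{liu2023} showed that prolonged Mixup training can hurt. Separate weights for inputs and labels were already considered by \citet{archambault2019}, under the name Untied MixUp.

\paragraph{Data Augmentation and Rare Features.}
\citet{shen2022} analyzed augmentations that turn common features into rare ones. \citet{oh2024} proved that CutMix learns features too rare for standard training and for Cutout, assuming that each feature occurs $\omega(\sqrt n\log d)$ times in expectation. As they do, we view the training loss as a convex function composed with a reparametrization. To our knowledge, no earlier feature learning result for Mixup or CutMix covers features seen only once, or covers all local minima.

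\paragraph{Memorization and Benign Overfitting.}
With one signal per class, \citet{cao2022} showed that networks with polynomial ReLU activation memorize noise and fail to generalize at low signal-to-noise ratio. \citet{kou2023} showed that with ReLU activation, standard training succeeds down to the sharp threshold $n\asymp d\sigma_p^4$ for a unit signal. The failure of standard training in our model is thus tied to the activation, and Mixup brings the quadratic network down to the ReLU threshold. Benefits of memorization for long-tailed data were studied by \citet{feldman2020} and \citet{zhou2025}. In \citet{xu2025}, memorized noise helps because its covariance depends on the class. Our noise is independent of the label.

\paragraph{Low-Rank Landscapes.}
Training a quadratic network is a factorized semidefinite program \citep{burer2003,du2018}. Our use of second-order conditions borrows two devices from that literature. The first is averaging over perturbation directions, which gives near-optimality at large rank \citep{mei2017}. The second is testing with rotations, as in synchronization problems \citep{bandeira2016}. Near-optimality alone does not suffice here, since deleting all feature weights changes the objective by only $o(1)$.

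\section{Problem Setting}

\subsection{Data Model}

\begin{definition}\label{def:data}
Let $\{\vb_{y,l}:y\in\{\pm1\},\,l\in[N]\}$ be orthonormal vectors in $\RR^d$, where $4N\le d$, and let $\pi$ be a probability vector on $[N]$. A data point $(\xb,y)\sim\cD$, with $\xb=(\xb^{(1)},\dots,\xb^{(P)})\in(\RR^d)^P$, is generated as follows.
\begin{enumerate}[leftmargin=*,nosep]
\item Draw independently a uniform label $y\in\{\pm1\}$, an index $l\sim\pi$, and a uniform position in $[P]$.
\item \textbf{Feature patch.} The patch at that position is $\vb_{y,l}$.
\item \textbf{Noise patches.} The other patches are independent draws from $N(\mathbf 0,\sigma_p^2\mathbf H)$, where $\mathbf H$ projects onto the orthogonal complement of all features.
\end{enumerate}
\end{definition}

We omit the feature noise of \citet{zou2023}, because it consists of faint copies of the common features. Let $\cV_y=\{\vb_{y,l}\}_{l\in[N]}$, and let $s=(d-2N)\sigma_p^2$ be the expected squared norm of a noise patch. The training set consists of $n$ independent draws $(\xb_i,y_i)$, with feature positions $p_i$. We write $\cI_\vb$ for the set of training examples containing $\vb$, and $n_\vb=|\cI_\vb|$. The expected \emph{missing mass} \citep{good1953}, that is, the probability that a test point contains an unseen feature, is
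\[
U_n=\sum_{l=1}^N\pi_l(1-\pi_l/2)^n .
\]

\subsection{Neural Network Function}

The weights are $\Wb=(\Wb_{+1},\Wb_{-1})$, where the columns of $\Wb_c\in\RR^{d\times m}$ are the $m$ filters of class $c$. With quadratic activation, the outputs are
\[
F_c(\Wb;\xb)=\sum_{p=1}^P\|\Wb_c^\top\xb^{(p)}\|^2,\qquad f(\Wb;\xb)=F_{+1}(\Wb;\xb)-F_{-1}(\Wb;\xb).
\]
The network predicts $+1$ if $f>0$ and $-1$ otherwise. We work in the following regime.

\begin{condition}\label{cond}
The number of patches $P\ge2$ is fixed, and as $n\to\infty$:
\begin{enumerate}[label=(C\arabic*),nosep]
\item $m\to\infty$ and $d/n^2\to\infty$;
\item $n\|\pi\|_\infty+\log n=o(s)$;
\item $n\|\pi\|^2=\Omega(1)$ and $s\sqrt{n/d}=o(n\|\pi\|^2)$.
\end{enumerate}
\end{condition}

Condition (C2) says that every feature is rare in the sense of \citet{zou2023}: its number of occurrences is small compared with $s$. In (C3), $n\|\pi\|^2/2$ is the expected number of training examples that share the feature of a test point. If it tends to zero, then $U_n\to1$ and there is nothing to learn. The parameters $s=\Theta(n^{1/2})$ and $d=\omega(n^6)$ of \citet{zou2023} satisfy these requirements when, for example, $\pi$ is uniform and $n^{3/4}\le N\le n$.

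\subsection{Training Algorithms}

For a soft label $\tilde y\in[-1,1]$, the cross-entropy loss is $\ell(f,\tilde y)=\log(2\cosh(f/2))-\tilde yf/2\ge0$. We write the weight decay coefficient as $\beta s/n$, where $\beta>0$.

\paragraph{Standard training.} The objective is
\[
L^{\mathrm{std}}(\Wb)=\frac1n\sum_{i}\ell\big(f(\Wb;\xb_i),y_i\big)+\frac{\beta s}{n}\|\Wb\|_F^2 .
\]

\paragraph{Mixup training.} A \emph{mixing rule} is a random pair $(\lambda,g)\in[0,1]^2$ whose law does not depend on $n$ and satisfies $\PP(\lambda\notin\{0,\frac12,1\})>0$. The objective is
\[
L^{\mathrm{Mixup}}(\Wb)=\frac1{n^2}\sum_{i,j}\EE\,\ell\big(f(\Wb;\lambda\xb_i+\bl\xb_j),\,gy_i+\bar gy_j\big)+\frac{\beta s}{n}\|\Wb\|_F^2 .
\]
This covers $g=\lambda$ with any Beta distribution, and all four mixing rules in Figure~1 of \citet{zou2023}. The critical weight decay will be
\[
\beta_*=\frac12\,\EE\Big[g\lambda^2+\bar g\bl^2+\frac{P-1}{P}\lambda\bl\Big]>0 .
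\]

\paragraph{Gradient descent.} We call $\Wb$ a \emph{second-order stationary point} (SOSP) of $L$ if $\nabla L(\Wb)=\mathbf 0$ and $\nabla^2L(\Wb)\succeq\mathbf 0$. All local minima are SOSPs. By known results, recalled in Appendix~\ref{app:rest}, so is the limit of gradient descent.

\begin{proposition}\label{prop:gd}
Fix a training set, either objective $L$, and a bounded set of initializations. For every sufficiently small $\eta>0$ and almost every $\Wb^{(0)}$ in that set, the iterates $\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla L(\Wb^{(t)})$ converge to an SOSP.
\end{proposition}

\section{Main Theory}

We begin with standard training, which learns no feature at all.

\begin{theorem}\label{thm:std}
Under Condition~\ref{cond}, with probability $1-o(1)$ the following holds for all $\beta>0$. Every SOSP of $L^{\mathrm{std}}$ satisfies $\Wb_c^\top\vb=\mathbf 0$ for both $c$ and all features $\vb$, and has test error exactly $1/2$. If $\beta<1/4$, it has zero training error.
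\end{theorem}

On the same data, Mixup learns every feature that it sees.

\begin{theorem}\label{thm:mix}
Assume Condition~\ref{cond}, and fix a mixing rule and $\beta\in(0,\beta_*)$. There is a constant $\gamma>0$, depending only on $P$, $\beta$ and the mixing rule, such that with probability $1-o(1)$ every SOSP of $L^{\mathrm{Mixup}}$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There are unit vectors $\eb_{+1},\eb_{-1}\in\RR^m$ such that for both $y$ and every $\vb\in\cV_y$,
\[
\Wb_y^\top\vb=\frac{n_\vb}{s}\big(\gamma\,\eb_y+o(1)\big),\qquad \Wb_{-y}^\top\vb=\frac{n_\vb}{s}\cdot o(1).
\]
\item If $n_\vb\ge1$, a test point with feature $\vb$ is misclassified with probability at most $Cns^2/(d\,n_\vb^2)$.
\item If $s=o(\sqrt{d/n})$, the test error is $U_n/2+o(1)$.
\end{enumerate}
For fixed $\beta>\beta_*$, with probability $1-o(1)$ the only stationary point is $\Wb=\mathbf 0$.
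\end{theorem}

The error in (iii) comes from features absent from the training set, and it is unavoidable.

\begin{proposition}\label{prop:lower}
If the features form a uniformly random orthonormal family, then every learning algorithm has expected test error at least $U_n/2-n^{-1/2}$, even if it knows $\pi$ and $\sigma_p$.
\end{proposition}

Two special cases illustrate the gap. Assume (C1) in both.
\begin{itemize}[leftmargin=*]
\item Let $\pi$ be uniform and $\log n\ll s\ll\sqrt{d/n}$. For $N\ll n\ll Ns$, the test error of Mixup tends to $0$ and that of standard training is $1/2$. This range of sample sizes spans a factor of $s$, which can be any power of $N$ if $d$ is large enough.
\item Let $N=1$. For $d\sigma_p^4\ll n\ll d\sigma_p^2$, part (ii) gives Mixup a test error of $O(d\sigma_p^4/n)\to0$, while standard training is again at $1/2$. The lower end of this range is the threshold that \citet{kou2023} found for ReLU networks in a closely related model.
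\end{itemize}

\section{Overview of the Analysis}

We work on the event of Lemma~\ref{lem:sample}, on which the noise patches are nearly orthogonal and $\max_\vb n_\vb=o(s)$. The statements below are proved in the appendices.

\subsection{Feature and Noise Learning of Standard Training}

Raising the margin of one example through its noise costs little weight norm. The second-order condition therefore limits how large a loss derivative can be.

\begin{lemma}\label{lem:std}
At an SOSP of $L^{\mathrm{std}}$, the quantity $\ell_i=1/(1+e^{y_if(\Wb;\xb_i)})$ is at most $2\beta$ for every $i$.
\end{lemma}

A feature $\vb$ can survive weight decay only if $\sum_{i\in\cI_\vb}\ell_i=\beta s$. By the lemma, this would require $n_\vb\ge s/2$.

\subsection{Feature and Noise Learning of Mixup Training}\label{sec:overview}

\paragraph{Stationarity.}
The Mixup loss sums over ordered pairs, so it is unchanged if $(\lambda,g)$ is replaced by $(\bl,\bar g)$ with probability $1/2$. From now on we assume that the mixing rule is invariant under this \emph{flip}. Define the \emph{responses} $\zb_{c,i}^p=\Wb_c^\top\xb_i^{(p)}\in\RR^m$ and the symmetric matrix $\Kb$ with entries
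\[
K_{ij}=\sum_{c,p}c\,\la\zb_{c,i}^p,\zb_{c,j}^p\ra .
\]
The output and the residual on a mixed pair are
\[
f_{ij}=\lambda^2K_{ii}+\bl^2K_{jj}+2\lambda\bl K_{ij},\qquad r_{ij}=\tfrac12\big(gy_i+\bar gy_j-\tanh(f_{ij}/2)\big).
\]
So the data term of $L^{\mathrm{Mixup}}$ is a convex function $\cL(\Kb)$. The flip turns $r_{ij}$ into $r_{ji}$, and hence
\[
\bLam:=-\nabla\cL(\Kb)=\frac1n\operatorname{diag}(D_i)+\frac1{n^2}(R_{ij}),\qquad
D_i=\frac2n\sum_j\EE[\lambda^2r_{ij}],\quad R_{ij}=2\EE[\lambda\bl r_{ij}].
\]
Here $R_{ij}=R_{ji}$, $|R_{ij}|\le1$ and $|D_i|\le2$. Let $\hb_{c,i}^p=\frac1n\sum_jR_{ij}\zb_{c,j}^p$. This is the \emph{boost} that patch $p$ of example $i$ receives from the patches it is mixed with. The gradient vanishes exactly when
\begin{equation}\label{eq:stat}
\beta s\,\Wb_c=c\sum_{i,p}\xb_i^{(p)}\big(D_i\zb_{c,i}^p+\hb_{c,i}^p\big)^\top,\qquad c=\pm1 .
\end{equation}
Projecting onto a feature $\vb$ gives
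\begin{equation}\label{eq:feat}
\Big(\beta s-c\sum_{i\in\cI_\vb}D_i\Big)\Wb_c^\top\vb=\sum_{i\in\cI_\vb}c\,\hb_{c,i}^{p_i}.
\end{equation}
Our task is to compute the boost. To cover features seen once, we need it for each individual example. In Lemmas~\ref{lem:apriori}--\ref{lem:align}, $\beta\in(0,\beta_*)$ is fixed and $\Wb$ is any SOSP of $L^{\mathrm{Mixup}}$.

\begin{lemma}\label{lem:apriori}
We have $\frac{\beta s}{n}\|\Wb\|_F^2=\la\bLam,\Kb\ra\le\log2$. All responses and boosts have norm at most $C$, and $\|\Wb_c^\top\vb\|\le Cn_\vb/s$. Moreover,
\begin{align}
(\beta-cD_i)\zb_{c,i}^p&=c\,\hb_{c,i}^p+o(1)&&\text{for }p\ne p_i,\label{eq:noise}\\
|\bb^\top\bLam\bb|&\le(\beta+o(1))\|\bb\|^2/n&&\text{for any $p$ and $\bb\in\RR^n$ supported on }\{i:p_i\ne p\}.\label{eq:dual}
\end{align}
\end{lemma}

\paragraph{A three-variable problem.}
Call $\cG_{y,p}=\{i:y_i=y,\ p_i=p\}$ a \emph{cell}. Let $\cN_{y,p}=\{i:y_i=y,\ p_i\ne p\}$ be the set of examples of class $y$ with noise at position $p$. Noise responses can have a part shared by a class, a part shared by a cell, and an individual part. We give these parts signed energies $\ab=(a_1,a_2,a_3)$ and set
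\[
\kappa_0=a_1+a_2+a_3,\qquad\kappa_1=a_1+a_2,\qquad\kappa_2=\frac{(P-2)a_1-a_2}{P-1}.
\]
When $P=2$, we fix $a_2=0$ and omit $k=2$ from all statements indexed by $k\in\{1,2,3\}$.

Let $\Kb(\ab)$ have diagonal entries $y_i\kappa_0$. Its off-diagonal entries are $y_i\kappa_1$ within a cell, $y_i\kappa_2$ between different cells of a class, and $0$ between classes. Then $\cL(\Kb(\ab))$ converges to
\[
J(\ab)=\frac1{2P}S(\kappa_0,\kappa_1)+\frac{P-1}{2P}S(\kappa_0,\kappa_2)+\frac12X(\kappa_0),
\]
where $S(\kappa_0,\kappa)=\EE\,\ell\big((\lambda^2+\bl^2)\kappa_0+2\lambda\bl\kappa,1\big)$ and $X(\kappa_0)=\EE\,\ell\big((2\lambda-1)\kappa_0,2g-1\big)$. Write $\theta_k=-\partial J/\partial a_k$. The convex function $J(\ab)+\beta\|\ab\|_1$ is coercive, and from now on $\ab$ denotes a fixed minimizer.

\begin{lemma}\label{lem:limit}
At the minimizer, $a_1>0$ and $\theta_1=\beta$, while $a_k\le0$ and $-\beta\le\theta_k<\beta$ for $k\ne1$.
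\end{lemma}

Thus the correct neurons use only the part shared by the whole class. Define the positive constants
\[
M=\sqrt{\frac{a_1}{P-1}},\qquad B=-\frac{P-1}{2P}\,\partial_\kappa S(\kappa_0,\kappa_2),\qquad\gamma=\frac{BM}{\beta}.
\]

\paragraph{Memorized noise acts as a common feature.}
Let $\bmu_y^p$ be the mean of $\zb_{y,j}^p$ over $j\in\cN_{y,p}$.

\begin{lemma}\label{lem:boost}
For all $y$ and $p$, we have $\|\bmu_y^p\|=M+o(1)$ and $\frac1n\sum_{j\in\cN_{y,p}}\|\zb_{y,j}^p-\bmu_y^p\|^2=o(1)$. For every example $i$, we have $y_if(\Wb;\xb_i)=\kappa_0+o(1)$ and
\[
c\,\hb_{c,i}^{p_i}=\mathbf 1[c=y_i]\,B\bmu_{y_i}^{p_i}+o(1).
\]
\end{lemma}

Let $n_\vb^p$ count the occurrences of $\vb$ at position $p$. By \eqref{eq:feat} and Lemma~\ref{lem:boost}, every $\vb\in\cV_y$ satisfies
\begin{equation}\label{eq:featsum}
\Wb_y^\top\vb=\frac{B}{\beta s}\sum_pn_\vb^p\bmu_y^p+\frac{n_\vb}s\cdot o(1),\qquad \Wb_{-y}^\top\vb=\frac{n_\vb}s\cdot o(1).
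\end{equation}
This already handles features seen once. For other features the terms in the sum might cancel, because noise patches at different positions are never mixed with each other. The repeated features themselves provide a weak coupling between positions, and this makes any configuration with cancellation a saddle point.

\begin{lemma}\label{lem:align}
For all $y$, $p$ and $q$, we have $\|\bmu_y^p-\bmu_y^q\|=o(1)$.
\end{lemma}

\begin{remark}
Contact between features and noise is necessary for this result. Suppose instead that $p_i=1$ for all $i$. Then $\|\hb_{c,i}^{p_i}\|\le\max_\vb\|\Wb_c^\top\vb\|$. Applying \eqref{eq:feat} to a maximizing $\vb$ and using $n_\vb=o(s)$ shows that, for fixed $\beta>0$, every stationary point of the Mixup loss has zero weight on all features.
\end{remark}

\subsection{Implications for the Label Weights}

The constant $B$ comes from pairs with equal labels, whose target does not depend on $g$. This is why the boost has the correct sign for every mixing rule. The label weights do control the training margin $\kappa_0=a_1+a_2+a_3$. The network can lower this margin by memorizing noise with the \emph{wrong} neurons. These responses average to zero over the class, so they give no boost to leading order.

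\begin{corollary}\label{cor:reverse}
Assume Condition~\ref{cond} with $P\ge3$. Suppose that $0<\lambda<1$ almost surely and $\EE[(2\lambda-1)(2g-1)]<0$, as is the case for $g=1-\lambda$. For every sufficiently small fixed $\beta>0$, with probability $1-o(1)$ every SOSP of $L^{\mathrm{Mixup}}$ misclassifies all $n$ training examples and satisfies (i)--(iii) of Theorem~\ref{thm:mix}.
\end{corollary}

\section{Conclusion}

Mixup does not need a common feature in order to learn rare ones. It aligns the memorized noise of each class, and the aligned noise boosts every feature in the training set. The effect is present at every local minimum, for all label weights, and in high dimension it gives the optimal test error.

Our analysis uses quadratic activation, two balanced classes, uniform feature positions, and weight decay of order $s/n$. It gives no convergence rate for gradient descent, and we have not run experiments. Whether the same mechanism operates in deep networks remains open.

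\appendix

\section{Detailed Proofs for Standard Training}

\subsection{Properties of the Training Set}

Let the columns of $\bXi\in\RR^{d\times n(P-1)}$ be the training noise patches. Let $U^y$ be the sum of $\pi_l$ over those $l$ for which $\vb_{y,l}$ is unseen.

\begin{lemma}\label{lem:sample}
Under Condition~\ref{cond}, the following hold with probability $1-o(1)$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every cell has size $(1+o(1))n/(2P)$.
\item The matrix $\bXi^\top\bXi/s$ and its inverse $\bGam$ are within $\delta=C\sqrt{n/d}$ of $\Ib$ in operator norm.
\item $\max_\vb n_\vb=o(s)$.
\item The sums $\sum_\vb n_\vb^2$ and $\sum_{\vb\in\cV_y}n_\vb^pn_\vb^q$, for all $y$ and $p\ne q$, are $\Theta(n^2\|\pi\|^2)$.
\item $U^y=U_n+o(1)$ for both $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Hoeffding's inequality. Part (b) holds because the singular values of $\bXi/\sigma_p$ are within $2\sqrt{nP}$ of $\sqrt{d-2N}$ with probability at least $1-2e^{-nP/2}$ \citep{davidson2001}.

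For (c), take $t=\lceil en\|\pi\|_\infty+2\log_2n\rceil=o(s)$. For $\vb=\vb_{y,l}$ we have $\PP(n_\vb\ge t)\le(en\pi_l/(2t))^t\le en\pi_l2^{-t}$. These bounds sum to $O(1/n)$.

For (d), each of $\sum_\vb n_\vb(n_\vb-1)$ and $\sum_{\vb\in\cV_y}n_\vb^pn_\vb^q$ is a sum of indicators over pairs $i\ne j$, and each indicator requires the two examples to share a feature. Each sum has mean $\Theta(n^2\|\pi\|^2)$. Disjoint pairs are independent, so its variance is $O(n^2\|\pi\|^2+n^3\sum_l\pi_l^3)$. Since $\sum_l\pi_l^3\le\|\pi\|^3$ and $n\|\pi\|\to\infty$, Chebyshev's inequality shows that both sums concentrate. Finally, $\sum_\vb n_\vb=n=O(n^2\|\pi\|^2)$ by (C3).

For (e), the events that different features are unseen are pairwise negatively correlated. Hence
\begin{equation}\label{eq:missing}
\EE U^y=U_n,\qquad\operatorname{Var}U^y\le\sum_l\pi_l^2e^{-n\pi_l/2}\le1/n,
\end{equation}
and Chebyshev's inequality applies again.
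\end{proof}

Put $\nu=\frac1{ns}\sum_\vb n_\vb^2$. On this event, (C1) gives $\sqrt n\,\delta=o(1)$, and (C3) gives $\delta=o(\nu)$.

\subsection{Proofs of Lemma~\ref{lem:std} and Theorem~\ref{thm:std}}

\begin{proof}[Proof of Lemma~\ref{lem:std}]
Take a noise patch $\bxi$ of example $i$, and let $\tilde\bxi$ be the corresponding column of $\bXi(\bXi^\top\bXi)^{-1}$. Then $\la\tilde\bxi,\bxi\ra=1$, the vector $\tilde\bxi$ is orthogonal to all other training patches, and $\|\tilde\bxi\|^2\le2/s$. Choose a unit vector $\bzeta\in\RR^m$ orthogonal to $\Wb_{y_i}^\top\bxi$. Adding $t\tilde\bxi\bzeta^\top$ to $\Wb_{y_i}$ raises $y_if(\Wb;\xb_i)$ by exactly $t^2$ and leaves the other training outputs unchanged. The coefficient of $t^2$ in the objective is $(\beta s\|\tilde\bxi\|^2-\ell_i)/n$, and it must be nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:std}]
For $\vb\in\cV_y$, the component of the gradient along $\vb$ gives
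\[
\Big(\beta s-cy\sum_{i\in\cI_\vb}\ell_i\Big)\Wb_c^\top\vb=\mathbf 0 .
\]
The factor in parentheses is at least $\beta(s-2n_\vb)>0$, so $\Wb_c^\top\vb=\mathbf 0$. The prediction on a test point then depends only on its noise, which is independent of its label. So the test error is $1/2$. If $\beta<1/4$, then $\ell_i<1/2$, which means that $y_if(\Wb;\xb_i)>0$.
\end{proof}

\section{Detailed Proofs for Mixup Training}

\subsection{Bounds at a Stationary Point}

By \eqref{eq:stat}, the filters lie in the span of the features and the training noise. For filters in this span, the vectors $\Wb_c^\top\vb$ and the matrices $\Zb_c=\bXi^\top\Wb_c$ of noise responses are free linear coordinates. In these coordinates,
\begin{equation}\label{eq:reg}
\frac{\beta s}{n}\|\Wb\|_F^2=\frac\beta n\sum_c\Big[s\sum_\vb\|\Wb_c^\top\vb\|^2+\tr(\Zb_c^\top\bGam\Zb_c)\Big].
\end{equation}
Along any smooth path through an SOSP, the coefficient of $t^2$ in the objective is nonnegative. Suppose that along the path $\Kb(t)=\Kb+t\Kb^{(1)}+t^2\Kb^{(2)}+O(t^3)$. We have $0<\partial_f^2\ell\le1/4$, and $f_{ij}$ is a convex combination of $K_{ii}$, $K_{jj}$ and $K_{ij}$. So the coefficient of $t^2$ in $\cL(\Kb(t))$ is at most
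\begin{equation}\label{eq:second}
-\la\bLam,\Kb^{(2)}\ra+\frac1n\sum_i(K^{(1)}_{ii})^2+\frac1{n^2}\sum_{i,j}(K^{(1)}_{ij})^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Since $\ell$ is convex and nonnegative with $\ell(0,\tilde y)=\log2$, we have $r_{ij}f_{ij}\le\log2$. Taking the inner product of \eqref{eq:stat} with $\Wb_c/n$ and summing over $c$ gives
\[
\frac{\beta s}{n}\|\Wb\|_F^2=\la\bLam,\Kb\ra=\frac1{n^2}\sum_{i,j}\EE[r_{ij}f_{ij}]\le\log2 .
\]
By \eqref{eq:reg} and $n_\vb\le s$, it follows that $\frac1n\sum_{c,i,p}\|\zb_{c,i}^p\|^2\le C$. Hence every boost has norm at most $C$, and \eqref{eq:feat} gives $\|\Wb_c^\top\vb\|\le Cn_\vb/s=o(1)$.

Next, multiply \eqref{eq:stat} by $\bXi^\top/s$. This gives $\beta\Zb_c=c\,\bGam^{-1}\mathbf Y_c$, where $\mathbf Y_c$ has rows $D_i\zb_{c,i}^p+\hb_{c,i}^p$ for $p\ne p_i$. Since $\|\mathbf Y_c\|_F\le C\sqrt n$, replacing $\bGam^{-1}$ by $\Ib$ changes each row by at most $C\sqrt n\,\delta=o(1)$. This proves \eqref{eq:noise}.

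Let $A_i^2=\sum_c\sum_{p\ne p_i}\|\zb_{c,i}^p\|^2$. Taking inner products of \eqref{eq:noise} with $\zb_{c,i}^p$ and summing gives $\beta A_i^2\le D_iK_{ii}+C(1+A_i)$. Also,
\[
D_iK_{ii}=\frac2n\sum_j\EE\big[r_{ij}(f_{ij}-\bl^2K_{jj}-2\lambda\bl K_{ij})\big]\le C(1+A_i),
\]
because $\frac1n\sum_j|K_{jj}|\le C$ and $\frac1n\sum_j|K_{ij}|\le C(1+A_i)$. Therefore $A_i\le C$.

For \eqref{eq:dual}, fix $c$, $p$ and a standard basis vector $\bzeta$ of $\RR^m$. Add $tb_i\bzeta$ to each noise response $\zb_{c,i}^p$. Then $\Kb^{(2)}=c\,\bb\bb^\top$ and $K^{(1)}_{ij}=c\la\bzeta,b_i\zb_{c,j}^p+b_j\zb_{c,i}^p\ra$. The average of $(K^{(1)}_{ij})^2$ over the $m$ choices of $\bzeta$ is at most $C(b_i^2+b_j^2)/m$. Averaging the second-order condition and using \eqref{eq:reg} and \eqref{eq:second}, we obtain
\[
c\,\bb^\top\bLam\bb\le\big(\beta(1+\delta)+C/m\big)\|\bb\|^2/n .
\]
This holds for both signs $c$, and $m\to\infty$.
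\end{proof}

Taking $\bb$ to be a standard basis vector in \eqref{eq:dual} also gives
\begin{equation}\label{eq:D}
|D_i|\le\beta+o(1)\quad\text{for every }i .
\end{equation}

\subsection{The Three-Variable Problem}

The next two displays hold at any fixed value of $\ab$. Put $\varrho_1=-\partial_\kappa S(\kappa_0,\kappa_1)$ and $\varrho_2=-\partial_\kappa S(\kappa_0,\kappa_2)$. Both are positive, because $\ell(\cdot,1)$ is strictly decreasing and $\PP(0<\lambda<1)>0$. Let $D=-\partial J/\partial\kappa_0$, with $\kappa_1$ and $\kappa_2$ held fixed. The chain rule gives
\begin{equation}\label{eq:theta}
\theta_1=D+\frac{\varrho_1+(P-2)\varrho_2}{2P},\qquad\theta_2=D+\frac{\varrho_1-\varrho_2}{2P},\qquad\theta_3=D .
\end{equation}

At $\Kb(\ab)$, the residual $r_{ij}$ is even under the flip when $y_i=y_j$, and odd when $y_i\ne y_j$. So for $i\ne j$, the entry $R_{ij}$ equals $y_i\varrho_1$ within a cell, $y_i\varrho_2$ between different cells of a class, and $0$ between classes. The same parity and Lemma~\ref{lem:sample}(a) give $D_i=y_iD+o(1)$.

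Consider vectors indexed by $\cN_{y,p}$. Let $\bPi_1$ be the orthogonal projection onto constant vectors, let $\bPi_1+\bPi_2$ be the orthogonal projection onto vectors that are constant on each cell, and let $\bPi_3=\Ib-\bPi_1-\bPi_2$. The set $\cN_{y,p}$ consists of $P-1$ cells of size $(1+o(1))n/(2P)$. Therefore, in operator norm,
\begin{equation}\label{eq:spectral}
-n\nabla\cL(\Kb(\ab))\big|_{\cN_{y,p}\times\cN_{y,p}}=y\sum_k\theta_k\bPi_k+o(1).
\end{equation}
At $\ab=\mathbf 0$ we have $D=\EE[g\lambda^2]\ge0$ and $\varrho_1=\varrho_2=\EE[\lambda\bl]$. So at that point $\theta_1=\beta_*$ and $0\le\theta_k\le\beta_*$ for all $k$.

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
At a minimizer, $|\theta_k|\le\beta$ and $\theta_ka_k=\beta|a_k|$. For $k\ne1$, \eqref{eq:theta} gives $\theta_k<\theta_1\le\beta$, so $a_k\le0$. Suppose also that $a_1\le0$. All partial derivatives of $J$ at $\mathbf 0$ are nonpositive, so convexity gives $J(\ab)\ge J(\mathbf 0)$. Then $\mathbf 0$ is a minimizer, which contradicts $\beta_*>\beta$. Hence $a_1>0$ and $\theta_1=\beta$.
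\end{proof}

\subsection{Proof of Lemma~\ref{lem:boost}}

Let $\Kb^*=\Kb(\ab)$ at the minimizer, and mark all quantities evaluated at $\Kb^*$ with a star. The outputs $f_{ij}$ and $f_{ij}^*$ lie in a fixed bounded interval, on which $\ell$ is strongly convex in $f$.

\paragraph{Step 1: comparison on average.}
We estimate the four terms of $\la\bLam^*-\bLam,\Kb-\Kb^*\ra$.

Define three matrices supported on $\cN_{y,p}\times\cN_{y,p}$. The matrix $\Qb_1^{y,p}$ has all entries $1$, and $\Qb_3^{y,p}$ is the identity. The matrix $\Qb_2^{y,p}$ has entries $1$ within a cell and $-1/(P-2)$ between cells. It is the Gram matrix obtained by assigning a vertex of a regular simplex to each cell. All three matrices are thus positive semidefinite, and $\sum_{y,p}\tr\Qb_k^{y,p}=n(P-1)$. Two examples have $P-1$ common noise positions if their features have the same position, and $P-2$ otherwise. It follows that
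\[
\Kb^*=\frac1{P-1}\sum_{y,p,k}y\,a_k\Qb_k^{y,p}.
\]
By \eqref{eq:dual}, we get $\la\bLam,\Kb^*\ra\le\beta\|\ab\|_1+o(1)$. A direct computation gives
\[
\la\bLam^*,\Kb^*\ra=D\kappa_0+\frac{\varrho_1\kappa_1+(P-1)\varrho_2\kappa_2}{2P}+o(1)=\sum_k\theta_ka_k+o(1)=\beta\|\ab\|_1+o(1).
\]

Let $\Zb_c^{y,p}$ have rows $\zb_{c,j}^p$ for $j\in\cN_{y,p}$, and put $E_{c,y,p,k}=\|\bPi_k\Zb_c^{y,p}\|_F^2/n$. Lemma~\ref{lem:apriori} and \eqref{eq:reg} give $\la\bLam,\Kb\ra\ge\beta\sum E_{c,y,p,k}-o(1)$. The feature responses are $o(1)$, we have $\|n\bLam^*\|\le3$, and $\bLam^*$ vanishes between classes. So \eqref{eq:spectral} gives $\la\bLam^*,\Kb\ra=\sum cy\,\theta_kE_{c,y,p,k}+o(1)$.

Combining the four estimates, we obtain
\[
\frac1{n^2}\sum_{i,j}\EE\big[(r_{ij}^*-r_{ij})(f_{ij}-f_{ij}^*)\big]+\sum_{c,y,p,k}(\beta-cy\,\theta_k)E_{c,y,p,k}\le o(1).
\]
Every term on the left is nonnegative. Strong convexity now gives
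\begin{equation}\label{eq:avg}
\frac1{n^2}\sum_{i,j}\EE(f_{ij}-f_{ij}^*)^2=o(1).
\end{equation}
By Lemma~\ref{lem:limit}, the coefficient $\beta-cy\,\theta_k$ is a positive constant when $c=y$ and $k\ne1$, and also when $c=-y$ and $k=1$. Therefore
\begin{equation}\label{eq:means}
\frac1n\sum_{j\in\cN_{y,p}}\|\zb_{y,j}^p-\bmu_y^p\|^2=o(1),\qquad\frac1n\sum_{j\in\cN_{y,p}}\zb_{-y,j}^p=o(1).
\end{equation}

\paragraph{Step 2: no example is exceptional.}
Take $i$ and $i'$ in the same cell. The pairs $(i,j)$ and $(i',j)$ have the same target, so
\[
T:=\frac2n\sum_j\EE\big[(r_{i'j}-r_{ij})(f_{ij}-f_{i'j})\big]\ge\frac1{Cn}\sum_j\EE(f_{ij}-f_{i'j})^2 .
\]
For given $c$ and $p$, abbreviate the responses and boosts of the two examples by $\zb,\zb'$ and $\hb,\hb'$. Since $f_{ij}-f_{i'j}=\lambda^2(K_{ii}-K_{i'i'})+2\lambda\bl(K_{ij}-K_{i'j})$, we have
\[
-T=\sum_{c,p}c\Big[(D_i-D_{i'})\big(\|\zb\|^2-\|\zb'\|^2\big)+2\la\hb-\hb',\zb-\zb'\ra\Big].
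\]
The terms with $p=p_i$ are $o(1)$. For $p\ne p_i$, put $\alpha=\beta-cD_i$ and $\alpha'=\beta-cD_{i'}$. By \eqref{eq:noise}, the corresponding term equals, up to $o(1)$,
\[
(\alpha'-\alpha)\big(\|\zb\|^2-\|\zb'\|^2\big)+2\la\alpha\zb-\alpha'\zb',\zb-\zb'\ra=(\alpha+\alpha')\|\zb-\zb'\|^2 .
\]
By \eqref{eq:D}, this is at least $-o(1)$. Hence $T\le o(1)$.

We have $f_{ij}^*=f_{i'j}^*$ for $j\notin\{i,i'\}$. Averaging over $i'$ in the cell of $i$ and using \eqref{eq:avg}, we conclude that
\begin{equation}\label{eq:row}
\max_i\frac1n\sum_j\EE(f_{ij}-f_{ij}^*)^2=o(1).
\end{equation}
In particular, $\frac1n\sum_j|R_{ij}-R_{ij}^*|=o(1)$ for every $i$. The feature responses are $o(1)$, so
\[
\hb_{c,i}^{p_i}=\frac1n\sum_jR_{ij}^*\zb_{c,j}^{p_i}+o(1)=\frac{y_i\varrho_2}{n}\sum_{j\in\cN_{y_i,p_i}}\zb_{c,j}^{p_i}+o(1).
\]
Together with \eqref{eq:means} and $B=(P-1)\varrho_2/(2P)$, this proves the formula for the boost.

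\paragraph{Step 3: margins and norms.}
Let $\Delta=\Kb-\Kb^*$ and $\tau=\frac1n\tr\Delta$. The difference between $f_{ij}-f_{ij}^*$ and its flip is $(2\lambda-1)(\Delta_{ii}-\Delta_{jj})$. Since $\EE(2\lambda-1)^2>0$, \eqref{eq:row} gives $\Delta_{ii}=\tau+o(1)$ for every $i$. Then \eqref{eq:avg} becomes
\begin{equation}\label{eq:tau}
\frac1{n^2}\sum_{i,j}\EE\big((\lambda^2+\bl^2)\tau+2\lambda\bl\Delta_{ij}\big)^2=o(1).
\end{equation}
For $y_i=1$ and $y_j=-1$ we have $\Delta_{ij}=K_{ij}$. The average of $K_{ij}$ over these pairs is a signed sum, over $c$ and $p$, of inner products between the mean responses of the two classes. In each product, the mean over class $-c$ is $o(1)$ by \eqref{eq:means}. So this average is $o(1)$. Restricting \eqref{eq:tau} to these pairs and applying Jensen's inequality gives $\tau=o(1)$. Hence $y_if(\Wb;\xb_i)=y_iK_{ii}=\kappa_0+o(1)$, and $\frac1{n^2}\sum_{i,j}\Delta_{ij}^2=o(1)$.

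Finally, average $yK_{ij}$ and $yK_{ij}^*$ over $i\in\cG_{y,p}$ and all $j$ of class $y$. Using \eqref{eq:means} for the first average, we get
\[
\frac{P-1}P\sum_{q\ne p}\|\bmu_y^q\|^2=\frac{\kappa_1+(P-1)\kappa_2}{P}+o(1)=\frac{P-1}Pa_1+o(1).
\]
This holds for every $p$, so $\|\bmu_y^p\|^2=a_1/(P-1)+o(1)$ for every $p$. \qed

\subsection{Proof of Lemma~\ref{lem:align}}

Fix $y$, and write $\bmu^p=\bmu_y^p$ and $\ub_\vb=\Wb_y^\top\vb$. Since $m>P$ for large $n$, there is a unit vector $\bzeta$ orthogonal to all $\bmu^p$. The skew-symmetric matrix $\bOm_p=(\bzeta\bmu^{p\top}-\bmu^p\bzeta^\top)/\|\bmu^p\|$ has norm $1$ and satisfies
\[
\bOm_p\bmu^p=\|\bmu^p\|\bzeta,\qquad\bOm_p^2\bmu^p=-\bmu^p .
\]
We move $\Wb_y$ along a path that rotates all positions toward $\bzeta$:
\[
\zb_{y,j}^p(t)=e^{t\bOm_p}\zb_{y,j}^p\quad\text{for all $j$ and }p\ne p_j,\qquad
\ub_\vb(t)=\ub_\vb+t\dot\ub_\vb,\quad\dot\ub_\vb=\mathbf 1[\vb\in\cV_y]\,\frac{\gamma n_\vb}s\bzeta .
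\]
For $i\in\cI_\vb$, write $\ub_i=\ub_\vb$, $\dot\ub_i=\dot\ub_\vb$ and $\epsilon_i=n_\vb/s$. Then $\|\ub_i\|,\|\dot\ub_i\|\le C\epsilon_i$. Also $\frac1n\sum_i\epsilon_i=\nu$ and $\frac1n\sum_i\epsilon_i^2=o(\nu)$. We bound the coefficient of $t^2$ in the objective to precision $o(\nu)$.

\emph{Weight decay.} The rotations preserve $\|\Zb_y\|_F$. The noise term in \eqref{eq:reg} therefore varies only through $\bGam-\Ib$, and it contributes $O(\delta)=o(\nu)$. The feature term contributes
\[
\frac{\beta s}n\sum_\vb\|\dot\ub_\vb\|^2=\frac{B^2M^2}{\beta ns}\sum_{\vb\in\cV_y}n_\vb^2 .
\]

\emph{Data term.} Inner products between noise responses at the same position do not change. So $|K^{(1)}_{ij}|\le C(\epsilon_i+\epsilon_j)$, and the last two terms of \eqref{eq:second} are $o(\nu)$. If $p_i=p_j$, including the case $i=j$, then $|K^{(2)}_{ij}|\le C\epsilon_i\epsilon_j$. These entries contribute $o(\nu)$ to $\la\bLam,\Kb^{(2)}\ra$. If $p_i\ne p_j$, then
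\[
yK^{(2)}_{ij}=\la\dot\ub_i,\bOm_{p_i}\zb_{y,j}^{p_i}\ra+\tfrac12\la\ub_i,\bOm_{p_i}^2\zb_{y,j}^{p_i}\ra+(\text{the same with $i$ and $j$ exchanged}).
\]
By Lemma~\ref{lem:boost}, $\frac yn\sum_{j:p_j\ne p_i}R_{ij}\zb_{y,j}^{p_i}=\mathbf 1[y_i=y]B\bmu^{p_i}+o(1)$ for every $i$. Therefore
\begin{align*}
\la\bLam,\Kb^{(2)}\ra&=\frac Bn\sum_{i:y_i=y}\big(2\gamma M\epsilon_i-\la\ub_i,\bmu^{p_i}\ra\big)+o(\nu)\\
&=\frac{B^2}{\beta ns}\sum_{\vb\in\cV_y}\Big(2M^2n_\vb^2-\Big\|\sum_pn_\vb^p\bmu^p\Big\|^2\Big)+o(\nu),
\end{align*}
where the second line uses \eqref{eq:featsum}.

The total coefficient of $t^2$ is nonnegative, so
\[
\sum_{\vb\in\cV_y}\Big(M^2n_\vb^2-\Big\|\sum_pn_\vb^p\bmu^p\Big\|^2\Big)\le o\Big(\sum_\vb n_\vb^2\Big).
\]
We have the identity $\|\sum_pn_\vb^p\bmu^p\|^2=n_\vb\sum_pn_\vb^p\|\bmu^p\|^2-\sum_{p<q}n_\vb^pn_\vb^q\|\bmu^p-\bmu^q\|^2$. Since $\|\bmu^p\|=M+o(1)$, it follows that
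\[
\sum_{p<q}\Big(\sum_{\vb\in\cV_y}n_\vb^pn_\vb^q\Big)\|\bmu^p-\bmu^q\|^2\le o\Big(\sum_\vb n_\vb^2\Big).
\]
Lemma~\ref{lem:sample}(d) completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:mix} and Corollary~\ref{cor:reverse}}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Part (i) follows from \eqref{eq:featsum} and Lemmas~\ref{lem:boost} and~\ref{lem:align}, with $\eb_y=\bmu_y^1/\|\bmu_y^1\|$.

For a test point with feature $\vb\in\cV_y$, part (i) gives
\[
yf(\Wb;\xb)=(\gamma^2+o(1))\,n_\vb^2/s^2+y\chi,
\]
where $\chi$ is the contribution of its noise patches to $f$. The variable $\chi$ is independent of $(y,\vb)$. By Lemma~\ref{lem:apriori},
\[
\EE|\chi|\le(P-1)\sigma_p^2\|\Wb\|_F^2\le Cn/d .
\]
Markov's inequality proves (ii).

If $s=o(\sqrt{d/n})$, then by (ii) the seen features contribute $o(1)$ to the test error. On an unseen feature we have $f=\chi$. So the unseen features contribute $\frac12U^{+1}\PP(\chi\le0)+\frac12U^{-1}\PP(\chi>0)$, which is $U_n/2+o(1)$ by Lemma~\ref{lem:sample}(e). This proves (iii).

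Now let $\beta>\beta_*$, and let $\Wb$ be any stationary point. By \eqref{eq:stat} and the convexity of $\cL$,
\[
\frac{\beta s}n\|\Wb\|_F^2=\la-\nabla\cL(\Kb),\Kb\ra\le\la-\nabla\cL(\mathbf 0),\Kb\ra .
\]
The noise responses have total squared norm at most $(1+\delta)s\|\Wb\|_F^2$, and the feature responses have total squared norm $o(s)\|\Wb\|_F^2$. By \eqref{eq:spectral} at $\ab=\mathbf 0$ and the bound $\|n\nabla\cL(\mathbf 0)\|\le3$, the right side is at most $(\beta_*+o(1))\frac sn\|\Wb\|_F^2$. Hence $\Wb=\mathbf 0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reverse}]
The function $X$ is convex, and $X'(0)=-\frac12\EE[(2\lambda-1)(2g-1)]>0$. So $J\ge X(0)/2$ whenever $\kappa_0\ge0$, and there is some $\kappa_0'<0$ with $X(\kappa_0')<X(0)$. Since $0<\lambda<1$ almost surely, $S(\kappa_0',\kappa)\to0$ as $\kappa\to\infty$. For $P\ge3$, the map $\ab\mapsto(\kappa_0,\kappa_1,\kappa_2)$ is onto $\RR^3$. Thus there is a point $\ab'$ with $J(\ab')<X(0)/2$.

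For small $\beta$ we still have $J(\ab')+\beta\|\ab'\|_1<X(0)/2$, so the minimizer has $\kappa_0<0$. By Lemma~\ref{lem:boost}, $y_if(\Wb;\xb_i)<0$ for all $i$ when $n$ is large. Theorem~\ref{thm:mix} applies as soon as $\beta<\beta_*$.
\end{proof}

\section{Convergence and the Lower Bound}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
We use two published results.
\begin{itemize}[leftmargin=*,nosep]
\item If $L$ is real analytic, then a bounded gradient descent sequence satisfying $L(\Wb^{(t+1)})\le L(\Wb^{(t)})-\frac\eta2\|\nabla L(\Wb^{(t)})\|_F^2$ for all $t$ converges \citep{absil2005}.
\item If a $C^2$ function has Hessian norm at most $H$ everywhere and $\eta<1/H$, then the initializations from which gradient descent converges to a stationary point with a negative Hessian eigenvalue form a null set \citep{lee2019}.
\end{itemize}
Both objectives are coercive. They are real analytic, because $\ell(\cdot,\tilde y)$ extends analytically to the strip $|\operatorname{Im}f|<3$ and the mixing weights are bounded. Take a compact sublevel set containing the initializations. Multiply $L$ by a smooth, compactly supported cutoff that equals $1$ on a neighborhood of this set. The modified function has bounded gradient and Hessian. For small $\eta$, the descent inequality above holds by induction, so the iterates stay in the sublevel set and are the same for both functions. By the first result they converge, and the limit is stationary. By the second result, the limit is an SOSP for almost every initialization.
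\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Condition on the training set, the feature indices of its examples, the span of all features, and the randomness of the algorithm. The unseen features then form a uniformly random orthonormal basis of a fixed subspace, so each of them is uniform on the unit sphere of that subspace. Given that a test point has the unseen feature $\vb_{y,l}$, the law of its input therefore does not depend on $(y,l)$. Suppose that the algorithm predicts $+1$ on such an input with probability $q$. Its conditional error is at least
\[
\tfrac12\big((1-q)U^{+1}+qU^{-1}\big)\ge\tfrac12\big(U_n-|U^{+1}-U_n|-|U^{-1}-U_n|\big).
\]
Taking expectations and using \eqref{eq:missing} proves the claim.
\end{proof}

\end{document}
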